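# On Reaching the Global Optimum by Sharing Only Noisy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the algorithm FedNDL3 of Chellapandi, Upadhyay, Hashemi and Żak, clients send noisy gradients to their neighbors and never exchange parameters. Its analysis assumes a bound on the consensus error. We ask whether any choice of step sizes and mixing weights makes this recursion solve the learning problem on a sparse graph. A fixed mixing matrix fails for every step-size sequence, and no periodic sequence of real weights converges on all problems unless the graph is complete. Nevertheless, on every connected graph, a data-independent sequence of signed weights, chosen for the horizon $T$, solves every smooth strongly convex problem. No parameter is sent, no message is forwarded, and no auxiliary vector is stored. For least squares, the mean-square error has the optimal order $1/T$, with a leading constant that does not depend on the topology. On large rings and tori, this constant is optimal up to logarithmic factors in the number of clients.

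## I. Introduction

In decentralized federated learning (DFL), clients that cannot pool their data train a common model by communicating with their neighbors. When the links are noisy, it matters what they communicate. Chellapandi et al. [1] compared two algorithms that mix parameters with a third, FedNDL3, that mixes only gradients. They found FedNDL3 the most robust, because its channel noise is multiplied by the step size.

Nothing in FedNDL3 pulls the clients' parameters together, however, and [1, Assumption 6] postulates a recursive bound on their disagreement. This raises a question: *can gradient mixing alone, with the best possible weights, bring every client to the global minimizer?*

There are good reasons to expect that it cannot. A client has no buffer from which to forward a message. Information can travel two hops only by displacing the intermediate client's model, and it then emerges distorted by that client's unknown loss. Moreover, no client ever observes how far its model is from its neighbors' models. We show that the answer is still yes.

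### A. Related work

Gradient averaging without parameter averaging appears in Rabbat [2] and in Nokleby and Bajwa [3]. These methods run consensus rounds on an auxiliary copy of the gradient over noiseless links. Dandi et al. [4] allow separate mixing matrices for gradients and parameters, and use both. Later work on noisy links, including the follow-up [5] to [1] and the methods in [6], [7], also corrects disagreement using information about neighbors' parameters. With zero-sum weights, gradient mixing is a classical method for resource allocation [8], where it equalizes the gradients instead of the parameters. We know of no earlier unconditional guarantee that the recursion of [1] solves heterogeneous problems on a sparse graph.

Our constructions borrow several ideas. Time-varying gains can remove obstructions in decentralized control [9]. Michalowsky, Gharesifard and Ebenbauer [10] use Lie brackets to simulate missing edges between agents that can read their neighbors' states. Steering a family of unknown systems by a single input is the subject of ensemble control [11]. Using an occupied register and then restoring it comes from reversible and catalytic computation [12]–[14]. Our matrix inversion is similar in spirit to the Chebyshev construction in [15], and the comparison sequence in Appendix I is taken from [16].

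### B. Contribution

We give two weight schedules for the FedNDL3 recursion, both valid on every connected graph. The first solves all smooth strongly convex problems at a polynomial rate. The second solves least-squares problems, the class used in the experiments of [1], at the rate $1/T$. Its leading noise term is independent of the topology, a property that [1] obtained only under the consensus assumption.

We also prove a lower bound for all schedules, and show that the unusual features of ours are needed. On an incomplete graph, the mixing matrix must vary with time and, under noise, the schedule must depend on the horizon. On bipartite graphs, a schedule with small steps must use negative weights.

## II. Problem Statement

There are $n\ge3$ clients on a connected undirected graph $G$. Let $\mathcal N_i$ consist of client $i$ and its neighbors. The goal is to find
$$x^*=\arg\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big].$$
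All clients start at the same point $x^{(0)}$. In round $t$, the message of client $j$ is $\hat g_j^{(t)}=g_j^{(t)}+\delta_j^{(t)}$, its stochastic gradient at $x_j^{(t)}$ plus channel noise. The update is
$$x_i^{(t+1)}=x_i^{(t)}-\sum_{j\in\mathcal N_i}a_{ij}^{(t)}\,\hat g_j^{(t)}.\tag{1}$$

**Definition 1 (Schedule).** A schedule is a sequence of real matrices $A_t=[a_{ij}^{(t)}]$ with $a_{ij}^{(t)}=0$ for $j\notin\mathcal N_i$. It is fixed in advance and does not depend on the losses or the noise.

FedNDL3 is the case $A_t=\eta_tW$, where the mixing matrix $W$ is symmetric and doubly stochastic. We measure
$$\mathrm{Err}_T=\frac1n\sum_{i=1}^n\mathbb E\|x_i^{(T)}-x^*\|^2,$$
which is the mean-square error of the average iterate plus the expected consensus error.

The algorithms use the constants $\mu$ and $\kappa=L/\mu$ of Assumption 1 below. We state them for $\mu=1$; in general, all weights are divided by $\mu$. Clients that are not mentioned stay idle, and unused rounds have $A_t=0$.

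### A. Algorithm 1—GM-Relay

Our first gradient mixing (GM) schedule turns each client into a temporary relay. The client moves until its own gradient matches a neighbor's, and later reverses the motion. Set
$$\varepsilon=T^{-1/(2\kappa+11/2)},\quad\tau=\ln(1/\varepsilon),\quad N=\lceil\tau\varepsilon^{-2\kappa-4}\rceil,\quad\eta=\tau/N.$$
Perform $K=\lceil\tau/\varepsilon\rceil$ sweeps, with the source $k$ cycling through $1,\dots,n$. In each sweep, take a spanning tree rooted at $k$, with parent map $\pi$, and order the clients so that parents precede children.

1. For each $j\ne k$ in order, **load**: run $N$ rounds of $x_j\leftarrow x_j-\eta(\hat g_j-\hat g_{\pi(j)})$.
2. For each $j\ne k$ in reverse order:
   - **unload**: run $N$ rounds of $x_j\leftarrow x_j+\eta(\hat g_j-\hat g_{\pi(j)})$;
   - **step**: run $N$ rounds of $x_j\leftarrow x_j-(\varepsilon/N)\hat g_{\pi(j)}$.
3. Run $N$ rounds of $x_k\leftarrow x_k-(\varepsilon/N)\hat g_k$.

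### B. Algorithm 2—GM-Circuit

The second schedule is for quadratic losses. Let $\Lambda=2^{\lceil\sqrt{\ln T}\rceil}$. Let $N_0$ be the largest multiple of $\Lambda$ not exceeding $T/2-T/\ln T$, and let $s_0=N_0/\Lambda$.

1. **Opening.** For $s=N_0,N_0-1,\dots,s_0+1$, every client takes the ascent step $x_i\leftarrow x_i+\hat g_i/s$.
2. **Circuit.** For at most $2T/\ln T$ rounds, the clients run the fixed sequence of one- and two-client operations constructed in Appendix II.
3. **Closing.** For $s=s_0+1,\dots,N_0$, every client takes the descent step $x_i\leftarrow x_i-\hat g_i/s$.

### C. Assumptions

**Assumption 1 (Smoothness and curvature).** Each $f_i$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2 (Noise model).** Given the past, the vectors $\zeta_j^{(t)}=\hat g_j^{(t)}-\nabla f_j(x_j^{(t)})$, $j=1,\dots,n$, are independent, have mean zero, and have second moment at most $\nu^2$.

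In the notation of [1], $\nu^2=\sigma^2+\sup_{t,j}D_{t,j}^2$.

**Assumption 3 (Initial distance).** The minimizer $b_i$ of each $f_i$ satisfies $\|x^{(0)}-b_i\|\le R$, where $R>0$.

**Assumption 4 (Least squares).** Each $f_i$ is quadratic, so that $\nabla f_i(x)=H_i(x-b_i)$. The Hessians $H_i$ are unknown and need not commute.

*Remark.* Curvature cannot be dropped. If $f_j\equiv0$ for all $j\ne k$ and there is no noise, then a client outside $\mathcal N_k$ never moves, whatever the schedule. Thus (1) cannot solve all convex problems, or all non-convex ones, on an incomplete graph.

## III. Convergence Analysis

**Theorem 1 (Gradient mixing suffices).** *Suppose Assumptions 1–3 hold. On every connected graph, the following bounds hold for all $T\ge T_0(n,\kappa)$.*

- ***GM-Relay:***
$$\mathrm{Err}_T\le C(n,\kappa)\Big(R^2+\frac{\nu^2}{\mu^2}\Big)T^{-1/(\kappa+3)}.\tag{2}$$
- ***GM-Circuit**, under Assumption 4:*
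$$\mathrm{Err}_T\le\Big(4+\frac{2(\kappa-1)^2}{n}\Big)\frac{\nu^2}{\mu^2T}+o\Big(\frac1T\Big)\Big(R^2+\frac{\nu^2}{\mu^2}\Big).\tag{3}$$

*The factor $o(1/T)$ depends only on $T$, $n$ and $\kappa$.*

Neither bound needs an assumption on the consensus error or a uniform bound on gradient dissimilarity. Both schedules use each message at no more than one client, so the theorem also holds when every link has its own noise.

For the lower bounds we use *test instances*. These have $d=1$, $x^{(0)}=0$, i.i.d. Gaussian noise of variance $\nu^2$, and
$$f_i(x)=\tfrac12h_i(x-b_i)^2,\qquad h_i\in[\mu,L],\quad|b_i|\le R.$$
Let $\mathrm{Err}_T^\star$ be the largest error of a given schedule over these instances. Put $J=\mathbf 1\mathbf 1^\top/n$ and $q=\max_i|\mathcal N_i|$. Let $V$ be the largest number of clients in a ball of radius $\lceil\log_3n\rceil$ in $G$.

**Theorem 2 (Limits of gradient mixing).**

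- **(a) Any schedule.** *For every $T\ge1$,*
$$\mathrm{Err}_T^\star\ge\min\Big\{\frac{R^2}{4n^3},\ \frac{\nu^2}{16\,qV\mu^2T}\Big\}.$$
- **(b) Fixed mixing matrix.** *If $A_t=\eta_tW$ with $W$ doubly stochastic, then for all real step sizes and all $T$,*
$$\mathrm{Err}_T^\star\ge\Big(1-\frac1\kappa\Big)^2\frac{\|W-J\|_F^2}{16n}R^2.$$
- **(c) Nonnegative weights.** *If $G$ is bipartite, all weights are nonnegative, and all $a_{ii}^{(t)}\le1/L$, then $\mathrm{Err}_T^\star\ge R^2/96$.*
- **(d) Unknown horizon.** *If $G$ is not complete and $\nu>0$, every infinite schedule has $\liminf_{T\to\infty}\mathrm{Err}_T^\star>0$.*
- **(e) Periodic weights.** *If $G$ is not complete and $\mu<L$, no periodic schedule has $\mathrm{Err}_T\to0$ on every test instance, even when $\nu=0$.*

Part (a) shows that the order $1/T$ in (3) is optimal on every graph. On a ring $qV=O(\log n)$, and on a two-dimensional torus $qV=O(\log^2n)$. For $n\ge\kappa^2$, the leading constant in (3) is therefore optimal up to these factors. In particular, gradient mixing on these graphs cannot attain the centralized rate $\nu^2/(\mu^2nT)$.

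Part (b) shows that FedNDL3 itself has an error floor whenever $W\ne J$ and $\kappa>1$. Its proof does not use sparsity, so it also applies when $W$ is replaced by a fixed power of $W$, as in multi-round gossip.

### A. Proof-Sketch

In GM-Relay, loading copies the source's gradient down the tree, and unloading restores each relay. Every client then takes almost the same step. A sweep thus imitates one step of the incremental gradient method on a shared model.

In GM-Circuit, we regard the local gradients as registers. Ascent followed by descent toward a neighbor's gradient adds one register to another, and the unknown Hessian cancels. From this operation we build an in-place linear circuit that maps the gradients at $x^{(0)}$ to the gradients at $x^*$. The opening magnifies all registers, and the circuit keeps them magnified, so its noise is negligible after the closing. Only the opening and closing contribute to the leading term, and neither uses an edge.

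Theorem 2 follows from the structure of the transition matrices of (1). The appendices contain the full proofs.

## IV. Examples

We examine, in closed form, the 16-client ring and $4\times4$ torus with the weights $1/3$ and $1/5$ used in [1]. The quantity $\|W-J\|_F^2/n$ in Theorem 2(b) equals $13/48$ for the ring and $11/80$ for the torus. Both graphs are bipartite, so Theorem 2(c) also applies.

On these graphs FedNDL3 can even diverge. Take $f_i(x)=\frac12(x-b_i)^2$, with $b_i=R$ on one side of the bipartition and $b_i=-R$ on the other. Start at $x^{(0)}=x^*=0$, without noise. Then $Wb=-\lambda b$, with $\lambda=1/3$ for the ring and $\lambda=3/5$ for the torus. Hence
$$\mathrm{Err}_T=R^2\Big(\prod_{t<T}(1+\lambda\eta_t)-1\Big)^2.$$
All of this is consensus error, and it grows as $e^{\Theta(\sqrt T)}$ for $\eta_t=\Theta(1/\sqrt T)$. The experiments in [1] use summable step sizes, for which the product stays bounded.

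### A. Discussion

Theorem 1 describes what the recursion can achieve, and we do not propose its schedules for practice. They require exact timing and a known graph. The remainder in (3) decays slowly relative to the leading term. The intermediate iterates of GM-Circuit are polynomially large in $T$, so (3) relies on the model of [1], in which the noise variance is uniformly bounded and the transmit power is not limited.

## V. Conclusion and Future Work

Mixing noisy gradients is enough to solve strongly convex DFL problems on every connected graph, although a fixed sparse mixing matrix cannot do so. For least squares, it achieves the optimal order $1/T$ with a topology-independent leading constant.

We have not shown that the exponent in (2) is optimal, and we do not know whether it must depend on $\kappa$. It also remains open to close the logarithmic gap on rings, and to decide whether an aperiodic infinite schedule can converge in the absence of noise.

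## Appendix I: Proof for GM-Relay

**Notation for all appendices.** After dividing the losses and messages by $\mu$, we may assume $\mu=1$ and $L=\kappa$. Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$ and $\bar R=R+\nu$. Constants hidden by $\lesssim$ and $O(\cdot)$ depend only on $n$ and $\kappa$. In Appendices I and II, $T$ is large in terms of $n$ and $\kappa$.

GM-Relay uses at most $3nNK=O(\tau^2\varepsilon^{1/2}T)\le T$ rounds. We use the standard fact that $x\mapsto x-\alpha\nabla f_j(x)$ is $(1-\alpha)$-Lipschitz for $0\le\alpha\le1/\kappa$.

Fix a sweep and a client $j\ne k$. Its parent does not move from the start of $j$'s load until the end of $j$'s step. Let $w$ be the parent's exact gradient during that time, and put $\phi=\nabla f_j-w$. Client $j$ does not move between its load and its unload.

**Lemma 1.** *Let $y,y',y''$ be the parameter of client $j$ before the load, after the load, and after the unload. Then*
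$$|\phi(y')|_2\lesssim\varepsilon\,(|\phi(y)|_2+\nu),\qquad|y''-y|_2\lesssim\varepsilon^2(|\phi(y)|_2+\nu).$$

*Proof.* Consider the noise-free load $y_0=y$, $y_{s+1}=y_s-\eta\phi(y_s)$. Successive increments contract by the factor $1-\eta$, so $\|\phi(y_s)\|\le(1-\eta)^s\|\phi(y)\|$. In particular, $\|\phi(y_N)\|\le\varepsilon\|\phi(y)\|$.

The unload map $x\mapsto x+\eta\phi(x)$ is $(1+\eta\kappa)$-Lipschitz. It sends $y_{s+1}$ to a point whose distance from $y_s$ is
$$\eta\|\phi(y_{s+1})-\phi(y_s)\|\le\eta^2\kappa\|\phi(y)\|.$$
Since $(1+\eta\kappa)^N\le\varepsilon^{-\kappa}$, summing a geometric series shows that the noise-free unload ends within $\eta\varepsilon^{-\kappa}\|\phi(y)\|$ of $y$.

The noise-free trajectory is determined before the load starts. Each noisy round adds a conditionally centered term of second moment at most $2\eta^2\nu^2$. The mean-square distance between the two trajectories is therefore at most $2\eta\nu^2$ after the load. After the unload it is at most
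$$\varepsilon^{-2\kappa}\Big(2\eta\nu^2+\frac{2\eta^2\nu^2}{2\eta\kappa}\Big)\le3\eta\varepsilon^{-2\kappa}\nu^2.$$
Both claims follow from $\eta\le\varepsilon^{2\kappa+4}$. ∎

**One sweep.** Let $x_i$ and $x_i^+$ be the parameters before and after a sweep, and put $\Gamma=\nu+\max_i|\nabla f_i(x_i)|_2$. By Lemma 1 and induction down the tree, every parent gradient satisfies $|w-\nabla f_k(x_k)|_2\lesssim\varepsilon\Gamma$.

The step of client $j$ moves it by $-\varepsilon w$, plus noise of size at most $\varepsilon\nu/\sqrt N\le\varepsilon^2\nu$. During its own $N$ rounds, the source stays within $O(\varepsilon\Gamma)$ of $x_k$ in $|\cdot|_2$, so its gradient changes by $O(\varepsilon\Gamma)$. Together with the second bound of Lemma 1, this gives, for every $i$,
$$x_i^+=x_i-\varepsilon\nabla f_k(x_k)+\rho_i,\qquad|\rho_i|_2\lesssim\varepsilon^2\Gamma.\tag{4}$$

**All sweeps.** We have $\|x^{(0)}-x^*\|\le\|\nabla f(x^{(0)})\|\le\kappa R$, and hence $\|\nabla f_i(x^*)\|\lesssim R$. Define $z_0=x^*$ and $z_{l+1}=z_l-\varepsilon\nabla f_k(x^*)$, where $k$ is the source of sweep $l$. This sequence has period $n$, so $\|z_l-x^*\|\lesssim\varepsilon R$.

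At the start of sweep $l$, put $U_l=|x_1-z_l|_2$ and $Q_l=\max_i|x_i-x_1|_2$. As long as $U_l+Q_l\le2\kappa\bar R$, we have $\Gamma\lesssim\bar R$. Then (4) and the contraction property give, for some $c=c(n,\kappa)$,
$$Q_{l+1}\le Q_l+c\varepsilon^2\bar R,\qquad U_{l+1}\le(1-\varepsilon)U_l+\varepsilon\kappa Q_l+c\varepsilon^2\bar R.$$
Since $Q_0=0$ and $U_0\le\kappa R$, it follows that
$$Q_l\le cK\varepsilon^2\bar R,\qquad U_l\le(1-\varepsilon)^l\kappa R+c(\kappa K\varepsilon^2+\varepsilon)\bar R.$$
As $K\varepsilon^2\to0$, induction shows that the condition $U_l+Q_l\le2\kappa\bar R$ holds for all $l\le K$. Finally, $(1-\varepsilon)^K\le\varepsilon$, so
$$\mathrm{Err}_T\lesssim\tau^2\varepsilon^2\bar R^2=\tau^2T^{-1/(\kappa+11/4)}\bar R^2\lesssim T^{-1/(\kappa+3)}\bar R^2.$$
This proves (2). ∎

## Appendix II: Proof for GM-Circuit

Call $v_i=\nabla f_i(x_i)$ the register of client $i$. A round of (1) acts by
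$$v_i\leftarrow v_i-H_i\sum_ja_{ij}(v_j+\zeta_j).$$
Let $\bar H=\frac1n\sum_jH_j$. Since $x^*-x^{(0)}=-(n\bar H)^{-1}\sum_kv_k^{(0)}$, the vector of gradients at $x^*$ is $\Pi v^{(0)}$, where
$$(\Pi v)_i=v_i-H_i(n\bar H)^{-1}\sum_kv_k.$$

Put $E_i=\exp(H_i\ln\Lambda)$ and $E=\operatorname{diag}(E_1,\dots,E_n)$, so that $\Lambda I\preceq E\preceq\Lambda^\kappa I$. We write "polylog" for a quantity bounded by $(\ln T)^{O(1)}$. Note that $\Lambda=T^{o(1)}$ and $\mathrm{polylog}/\Lambda\to0$.

### A. Gates

A *gate* is one of the following linear maps, where $ij$ is an edge and $c$ is a data-independent scalar of polylog size:

- (G1) $v_i\leftarrow v_i+cH_iv_j$;
- (G2) $v_i\leftarrow v_i+cv_j$;
- (G3) $v_i\leftarrow E_i^{\pm1}v_i$;
- (G4) $v_i\leftarrow0$.

**Lemma 2.** *Suppose $T/N$ is polylog. For each gate $Q$, there are at most $2N$ rounds with data-independent weights that map $v$ to $(Q+\Delta)v+\xi$. Here $\Delta$ is deterministic and $\|\Delta\|\le T^{-1+o(1)}$. Moreover, either $\xi=\xi'$ or $\xi=Q\xi'$, where $|\xi'|_2\le\mathrm{polylog}\cdot\nu/\sqrt T$.*

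*Proof.* Distinct noise vectors are uncorrelated. For the noise bound it therefore suffices that each enters $\xi'$ with a deterministic coefficient of norm $\mathrm{polylog}/N$. Put $\eta=(\ln T)/N$ and $\alpha=(\ln\Lambda)/N$.

For (G1), use $a_{ij}=-c/N$ for $N$ rounds. Then $\Delta=0$, and the noise coefficients have norm at most $|c|\kappa/N$.

For (G2), use $a_{ii}=-\eta$ for $N$ rounds, followed by $a_{ii}=\eta$, $a_{ij}=-c\eta$ for $N$ rounds. The noise-free output is
$$(I-\eta^2H_i^2)^Nv_i+c\big(I-(I-\eta H_i)^N\big)v_j,$$
so $\|\Delta\|\le N\eta^2\kappa^2+|c|/T$. Since $\|(I-\eta H_i)^N(I+\eta H_i)^s\|\le1$ for $s\le N$, all noise coefficients have norm at most $(1+|c|)\kappa\eta$.

For (G3), use $a_{ii}=\mp\alpha$ for $N$ rounds. Then $(I\pm\alpha H_i)^N=E_i^{\pm1}(I+O(N\alpha^2))$. The noise coefficients have norm at most $\kappa\alpha$, after factoring out $E_i$ in the ascent case.

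For (G4), use $a_{ii}=\eta$ for $N$ rounds. Then $\|\Delta\|\le1/T$, and the noise coefficients have norm at most $\kappa\eta$. ∎

### B. An in-place program for $\Pi$

A *word* is a sequence of gates, and a *segment* is a product of consecutive gates in it. A word is *tame* if its length and the norms of all its segments are polylog.

Three gates (G2) on an edge give the signed swap $(v_i,v_j)\leftarrow(v_j,-v_i)$. The edge transpositions of a connected graph generate all permutations. We can therefore move any two registers, up to known signs, to any client $j$ and one of its neighbors, apply a gate there, and move them back. Thus, for all $i\ne k$ and all $j$, the maps
$$v_i\leftarrow v_i+cv_k,\qquad v_i\leftarrow v_i+cH_jv_k\tag{5}$$
are words of $O(1)$ gates. The map $(v_i,v_k)\leftarrow(2v_i,v_k/2)$ is a word of $O(1)$ gates (G2) with bounded coefficients, because elementary matrices generate $SL_2(\mathbb R)$.

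Let $S=\bar H/\kappa$, whose spectrum lies in $[1/\kappa,1]$. With $m=\lceil2\kappa\ln T\rceil$, define
$$p(S)=\frac12\sum_{s=0}^{m-1}(I-S/2)^s=S^{-1}\big(I-(I-S/2)^m\big).$$
Then $\|p(S)-S^{-1}\|\le\kappa/T$.

**Lemma 3.** *For $i\ne k$ and $|c|\le1$, the map $v_i\leftarrow v_i+cH_ip(S)v_k$ is the product of a tame word.*

*Proof.* Choose a third register $l$. Let $Z$ be the map $v_l\leftarrow v_l-Sv_k$ followed by $v_k\leftarrow v_k+v_l$. By (5), both $Z$ and $Z^{-1}$ are words of $O(1)$ gates. On $(v_k,v_l)$,
$$Z=\begin{pmatrix}I-S&I\\-S&I\end{pmatrix},\qquad Z^{-1}=\begin{pmatrix}I&-I\\S&I-S\end{pmatrix}.$$
Hence $(Z+Z^{-1})/2=\operatorname{diag}(I-S/2,\,I-S/2)$. The binomial theorem gives data-independent numbers $c_r\ge0$, with sum $m/2$, such that
$$\sum_{r=-m}^mc_rZ^r=\operatorname{diag}(p(S),p(S)).\tag{6}$$

First apply $Z^{-m}$. Then, for $r=-m,\dots,m$, apply $v_i\leftarrow v_i+c\,c_rH_iv_k$ followed by $Z$. Finally apply $Z^{-m-1}$. This word has $O(m)$ gates and restores $v_k$ and $v_l$. By (6), it adds $cH_ip(S)v_k$ to $v_i$, whatever $v_l$ contains.

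It remains to bound the segments. In an eigenbasis of $S$, the matrix $Z$ splits into $2\times2$ blocks. Each block has determinant 1 and trace in $[1,2)$, so its eigenvalues have modulus 1. Each block and its inverse have Frobenius norm at most 2. The Schur form therefore gives $\|Z^r\|\le1+2|r|$. Up to $O(1)$ gates at each end, a segment consists of a power $Z^r$ with $|r|=O(m)$, together with additions to $v_i$ of such powers with total weight $O(m)$. Its norm is polylog. ∎

Consider the following program of $3n-2$ instructions:

1. $v_n\leftarrow v_n+v_i$ for each $i<n$;
2. $v_i\leftarrow v_i-\frac1{n\kappa}H_ip(S)v_n$ for each $i<n$;
3. $v_n\leftarrow0$;
4. $v_n\leftarrow v_n-v_i$ for each $i<n$.

Each instruction has norm $O(1)$ and is the product of a tame word. Since $\sum_i(\Pi v)_i=0$, the product $\widetilde\Pi$ of the program satisfies $\|\widetilde\Pi-\Pi\|=O(1/T)$.

### C. Running the program on magnified registers

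**Lemma 4.** *For each instruction $Y$, there is a word with product $EYE^{-1}$, polylog length, and segments of norm $T^{o(1)}$. The product $Q$ of any suffix of this word satisfies $\|E^{-1}Q\|\le\mathrm{polylog}/\Lambda$.*

*Proof.* The instruction $v_n\leftarrow0$ commutes with $E$, so a single gate suffices. Any other instruction has the form $v_i\leftarrow v_i+Xv_k$. Choose $l\notin\{i,k\}$. Let $U$ be the word that does the following, first for $j=i$ and then for $j=k$:

1. apply $v_l\leftarrow E_lv_l$;
2. apply $(v_j,v_l)\leftarrow(2v_j,v_l/2)$ exactly $\log_2\Lambda$ times;
3. apply $v_j\leftarrow E_j^{-1}v_j$.

The matrix $UE$ is block diagonal, and its blocks $i$ and $k$ both equal $\Lambda I$. It therefore commutes with $Y$, which gives $U^{-1}YU=EYE^{-1}$. Our word is $U$, then the tame word for $Y$, then the inverse gates of $U$ in reverse order.

Let $U'$ be the product of a prefix of $U$. Up to $O(1)$ gates (G2) with bounded coefficients, $U'E$ is block diagonal with all blocks between $\Lambda I$ and $\Lambda^{3\kappa}I$. Indeed, block $j\in\{i,k\}$ passes from $E_j$ through $\Lambda E_j$ to $\Lambda I$, and block $l$ passes through
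$$E_l,\quad E_l^2,\quad E_l^2/\Lambda,\quad E_l^3/\Lambda,\quad E_l^3/\Lambda^2.$$
Hence $\|(U'E)^{-1}\|=O(1/\Lambda)$ and $\|U'E\|=T^{o(1)}$, which gives the bound on segments.

Depending on which of the three parts a suffix starts in, $E^{-1}Q$ equals
$$Y(U'E)^{-1},\qquad(UE)^{-1}Y',\qquad\text{or}\qquad(U'E)^{-1},$$
where $Y'$ is a segment of the tame word for $Y$. Each has norm at most $\mathrm{polylog}/\Lambda$. ∎

The circuit phase of GM-Circuit is the concatenation of these words. Its product is $E\widetilde\Pi E^{-1}$, and its number $K$ of gates is polylog. We run each gate by Lemma 2 with $N=\lfloor T/(K\ln T)\rfloor$, for a total of at most $2T/\ln T$ rounds. The instructions have bounded norm and there are $O(1)$ of them, so every suffix $Q$ of the whole circuit satisfies
$$\|E^{-1}Q\|\le\mathrm{polylog}/\Lambda.\tag{7}$$

### D. Opening and closing

For $h\in[1,\kappa]$,
$$\prod_{s=s_0+1}^{N_0}(1\pm h/s)=\Lambda^{\pm h}\big(1+O(1/s_0)\big).$$
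The noise-free opening and closing thus equal $E$ and $E^{-1}$, up to errors of norm $T^{-1+o(1)}$.

Write the noise that they add to register $i$ as $E_iH_i\theta_i$ and $H_i\theta_i'$, respectively. On an eigenvector of $H_i$ with eigenvalue $h$, the noise of the round with index $s$ enters $\theta_i$ with coefficient
$$\frac{\Lambda^{-h}}s\prod_{s_0<r<s}\Big(1+\frac hr\Big)\le\frac1s\Big(\frac s{N_0}\Big)^h\le\frac1{N_0}.$$
In $\theta_i'$, the coefficient has absolute value
$$\frac1s\prod_{s<r\le N_0}\Big(1-\frac hr\Big)\le\frac1s\cdot\frac s{N_0}=\frac1{N_0}.$$
The $2n$ vectors $\theta_i,\theta_i'$ are therefore centered and mutually uncorrelated, and each has second moment at most $\nu^2/N_0$.

### E. Proof of (3)

The schedule has $K+2$ stages: the opening, the gates, and the closing. Every product of consecutive ideal stages has norm at most $\beta=T^{o(1)}$. Each actual stage matrix differs from the ideal one by at most $\delta=T^{-1+o(1)}$. Expanding in these differences shows that corresponding actual and ideal products differ by at most
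$$\beta\big((1+\beta\delta)^{K+2}-1\big)=T^{-1+o(1)}.$$
We may thus propagate the initial state and the noise of every stage through the ideal stages, at a total cost of $T^{-1+o(1)}\bar R$ in $|\cdot|_2$.

By Lemma 2 and (7), the noise of all the gates contributes at most $\mathrm{polylog}\cdot\nu/(\Lambda\sqrt T)$ to the output. With $H=\operatorname{diag}(H_i)$, we obtain
$$v^{(T)}=\Pi\big(v^{(0)}+H\theta\big)+H\theta'+\rho,\qquad|\rho|_2=o(T^{-1/2})\bar R.$$
Now $x_i^{(T)}-x^*=H_i^{-1}\big(v^{(T)}-\Pi v^{(0)}\big)_i$. Writing $\bar\theta=\frac1n\sum_j\theta_j$, we get
$$x_i^{(T)}-x^*=(\theta_i-\bar\theta)+\frac1n\sum_j\bar H^{-1}(\bar H-H_j)\theta_j+\theta_i'+H_i^{-1}\rho_i.$$
The first term sums to zero over $i$, the second does not depend on $i$, and the third is uncorrelated with both. Also $\|\bar H^{-1}(\bar H-H_j)\|\le\kappa-1$. Averaged over $i$, the mean square of the sum of these three terms is at most
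$$\Big(1+\frac{(\kappa-1)^2}n+1\Big)\frac{\nu^2}{N_0}.$$
Since $N_0=(\frac12-o(1))T$, the triangle inequality gives (3). ∎

## Appendix III: Proof of Theorem 2

On a test instance, put $u=(x_i-b_i)_i$, $H=\operatorname{diag}(h)$ and $s=\sum_ih_i$. Then
$$u^{(t+1)}=(I-A_tH)u^{(t)}-A_t\zeta^{(t)},\qquad u^{(0)}=-b.$$
The desired final state is $Pu^{(0)}$, where $P=I-\mathbf 1h^\top/s$. Let $M_{T,t}=(I-A_{T-1}H)\cdots(I-A_tH)$, with $M_{T,T}=I$. Then
$$n\,\mathrm{Err}_T=\|(M_{T,0}-P)b\|^2+\nu^2\sum_{t<T}\|M_{T,t+1}A_t\|_F^2.\tag{8}$$

**(a)** Take $H=I$, and write $M_t=M_{T,t}$, so that $M_{t+1}-M_t=M_{t+1}A_t$. Suppose $\mathrm{Err}_T^\star<R^2/(4n^3)$. Taking $b=Re_k$ in (8) gives
$$|(M_0)_{ik}|>\frac1{2n}\qquad\text{for all }i\ne k.\tag{9}$$
Let $\ell_j=\sum_t\|M_{t+1}A_te_j\|$ be the length of the path traced by column $j$ of $M_t$. By (8) and the Cauchy–Schwarz inequality, $n\,\mathrm{Err}_T^\star\ge\nu^2\sum_j\ell_j^2/T$. It suffices to show that $\sum_j\ell_j^2\ge n/(16qV)$.

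If $V=n$, then (9) gives $\sum_j\ell_j^2\ge(n-1)/(4n)$, which is enough. Suppose $V<n$, and let $r=\lceil\log_3n\rceil$. We claim that every ball of radius $r$ contains a client $j$ with $\ell_j>1/(4\sqrt q)$. Each client lies in at most $V$ of the $n$ balls, so the claim yields at least $n/V$ such clients, as required.

Suppose the claim fails for the ball around $k$. Choose $i$ outside this ball, and define
$$z_l=\max\{|(M_t)_{ij}|:\ 0\le t\le T,\ \operatorname{dist}(j,k)\le l\}.$$
Since $M_T=I$, we have $z_r\le1/4$.

Let $\operatorname{dist}(j,k)\le l-1<r$. The columns of $M_{t+1}$ indexed by $\mathcal N_j$ differ from those of $I$ by at most $1/4$ in Frobenius norm. The vector $A_te_j$ is supported on $\mathcal N_j$, so $\|M_{t+1}A_te_j\|\ge\frac34\|A_te_j\|$. Hence
$$\sum_t\|A_te_j\|_1\le\tfrac43\sqrt q\,\ell_j\le\tfrac13.$$
Summing the increments of entry $(i,j)$ now gives $z_{l-1}\le z_l/3$. Thus $z_0\le3^{-r}/4\le1/(4n)$, contradicting (9).

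**(b)** Write $M=M_{T,0}$ and $\beta=\sqrt{n\,\mathrm{Err}_T^\star}/R$. Apply (8) with $b=R\mathbf 1$ and with $b=RWh/L$. Since $P\mathbf 1=0$, this gives
$$\|M\mathbf 1\|\le\beta,\qquad\|(M-P)Wh\|\le L\beta.$$
The matrix $M$ is a polynomial in $WH$. Hence $MWh=WHM\mathbf 1$, which has norm at most $L\beta$. The vectors $PWh$ and $Wh$ differ by a multiple of $\mathbf 1$, so
$$2L\beta\ge\|PWh\|\ge\|(I-J)Wh\|=\|(W-J)h\|.$$
For $h$ uniform on $\{\mu,L\}^n$, the mean of $\|(W-J)h\|^2$ is $\frac14(L-\mu)^2\|W-J\|_F^2$. Some $h$ attains at least this value, which proves the bound.

**(c)** Take $H=I$. Let $\Sigma$ be diagonal, with entries $+1$ on one side of the bipartition and $-1$ on the other. Every matrix $\Sigma(I-A_t)\Sigma$ is entrywise nonnegative. Therefore $(M_{T,0})_{ik}\ge0$ whenever $i$ and $k$ lie on the same side.

The larger side has $m\ge\max\{2,n/2\}$ clients. Set $b_k=R$ on $\lceil m/2\rceil$ of them and $b_k=0$ at all other clients. Then $x^*\ge R/4$. The remaining $\lfloor m/2\rfloor\ge n/6$ clients on that side have $\mathbb Ex_i^{(T)}\le0$. Hence $\mathrm{Err}_T\ge\frac16(R/4)^2$.

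**(d)** Take $H=I$, and suppose $\mathrm{Err}_T^\star\to0$ along a sequence $T\to\infty$. By (8), along this sequence $M_{T,0}\to P$ and, for each fixed $t$,
$$M_{T,t+1}-M_{T,t}=M_{T,t+1}A_t\to0.$$
By induction, $M_{T,t}\to P$ for every $t$, and so $PA_t=0$. Every column of every $A_t$ is thus a multiple of $\mathbf 1$.

Choose distinct nonadjacent clients $i$ and $k$. Since $a_{ik}^{(t)}=0$, column $k$ of $A_t$ vanishes for all $t$. Then $M_{T,0}e_k=e_k\ne Pe_k$ for all $T$, a contradiction.

**(e)** Let $M(h)$ be the product of the matrices $I-A_tH$ over one period. Convergence on all test instances gives $M^r\to P$ as $r\to\infty$, and hence $MP=PM=P$. Since $I-P$ is a projection of rank one, $M=P+m(I-P)$ with $m=\det M$. Equivalently,
$$s\,(I-M)=(1-m)\,\mathbf 1h^\top.\tag{10}$$
This polynomial identity holds on $[\mu,L]^n$, and therefore on all of $\mathbb R^n$. It implies that $m=1$ on the hyperplane $s=0$.

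Now $m$ is the product of the polynomials $m_t=\det(I-A_tH)$. On that hyperplane their product is 1, so each is constant there and equals $m_t(0)=1$. Hence $m_t=1+s\psi_t$ for some polynomial $\psi_t$. But $m_t$ has degree at most one in each $h_i$, so $\psi_t$ is constant. Thus $m$ is a polynomial in $s$ alone, and (10) becomes
$$I-M=\psi(s)\,\mathbf 1h^\top$$
for a univariate polynomial $\psi$.

Choose distinct nonadjacent clients $i$ and $k$, and set $h=ze_k$ with $z\in\mathbb R$. Row $i$ of every factor $I-A_tH$ is then $e_i^\top$. Hence $z\psi(z)=-M_{ik}=0$ for all $z$. Thus $\psi\equiv0$ and $M\equiv I$, contradicting $M^r\to P$. ∎
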